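# Phase transitions of generalized cross-validation for model pursuit with Kaplan–Meier weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu et al. (2021) separate linear from nonlinear effects in the additive accelerated failure time model by Kaplan–Meier weighted least squares with two concave penalties, tuned by generalized cross-validation (GCV). We ask which effects the tuned global minimizer declares nonlinear. We assume bounded log failure times, independent censoring with sufficient follow-up, and $q\to\infty$ splines per covariate with equiprobable knots.

For a fixed number $d$ of covariates, the answer depends on a design effect $\kappa$. The nonlinear set is recovered if $\kappa<2$, and every covariate is declared nonlinear if $\kappa>2$.

We then let $dq/n$ tend to a positive limit below the uncensored fraction, with finitely many active covariates and independent inactive ones. A variational formula gives the fraction declared nonlinear, and any positive censoring rate produces a region of failure. Fitting the inactive covariates turns the inverse censoring weight $1/G$ into $1/(G+c)$. This generally biases the fit and can bend a linear effect.

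Finally, we give a corrected criterion that equals GCV when there is no censoring. In the first regime it recovers the nonlinear set for every $\kappa$. In the second it estimates the active effects consistently and declares a vanishing fraction of the covariates nonlinear.

**Keywords** Additive AFT model · Model pursuit · Generalized cross-validation · Kaplan–Meier weights · Proportional asymptotics

**Mathematics Subject Classification** 62N01 · 62G20 · 62J07

## 1 Introduction

Model pursuit uses the data to decide which covariates act linearly and which do not (Zhang et al. 2011; Huang et al. 2012). For censored failure times, Liu et al. (2021) write each effect as $x\phi(x)$, expand $\phi$ in B-splines, and penalize both $\phi$ and $\phi'$ in the weighted least squares loss of Stute (1993, 1996). Their theory concerns deterministic tuning parameters, while their implementation chooses them by GCV (Craven and Wahba 1979). In one of their experiments, linear effects are declared nonlinear in about a third of the runs. This raises a question: can censoring alone make the tuned procedure find curvature that is not there?

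Without censoring, such tuning rules are well understood. GCV overfits with positive probability when competing models differ by a bounded number of parameters (Shao 1997; Wang et al. 2007). Criteria of AIC type can become consistent when that number diverges (Yanagihara et al. 2015), and Bai et al. (2022) studied their consistency in multivariate regression with dimensions proportional to $n$. In that proportional regime, GCV consistently estimates the risk of ridge regression (Patil et al. 2021).

With weights, the AIC penalty should be multiplied by a design effect, as is known in survey sampling (Lumley and Scott 2015). The same mechanism drives our first theorem. Orbe and Virto (2021) studied modified GCV criteria for Kaplan–Meier weighted splines by simulation. Rossell and Rubio (2023) analysed Bayesian selection in additive survival models, and Coolen et al. (2017) used the replica method to describe overfitting in Cox regression. We know of no limit theory for the structure selected by GCV with Kaplan–Meier weights, or for Stute's estimator when the number of parameters is proportional to $n$.

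We provide both, under the conditions of Sect. 4. With a fixed number of covariates, GCV passes from exact recovery to complete failure when the design effect crosses two. In a simple example this happens between 20% and 21% censoring. With many independent inactive covariates, fitting them also undoes part of the censoring correction. Because the weights depend on the response, this creates a bias of order one that has no counterpart in uncensored least squares. One adjustment of the weights addresses both problems.

Our leave-one-out calculations follow Silverstein and Bai (1995) and El Karoui et al. (2013). The adjustment has the same form as the leverage correction used by Niu et al. (2025) to remove inversion bias in row sampling. The additional work here is to control all $2^d$ spline structures simultaneously, and to show that the nonconvex penalty path reaches the structures that GCV prefers.

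Sections 2 and 3 define the estimators and tuning rules. Section 4 states the results, Sect. 5 gives examples, and Sect. 6 discusses limitations. Proofs are in the Appendix.

## 2 Estimation procedures

Let $T$ and $C$ be the log failure and log censoring times, and let $X\in[-1,1]^d$. We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. The model is

$$
T=g_0(X)+\varepsilon,\qquad g_0(x)=\mu_0+\sum_{j\in S}x_j\phi_{0j}(x_j).
$$

Here $S$ is the active set. The nonlinear set $M_1\subseteq S$ consists of the indices for which $\phi_{0j}$ is not constant. The Kaplan–Meier weight of the $i$th ordered observation is

$$
w_{(i)}=\frac{\delta_{(i)}}{n-i+1}\prod_{l<i}\Big(\frac{n-l}{n-l+1}\Big)^{\delta_{(l)}},
$$

and the loss is $L_n(f)=\sum_iw_i\{Y_i-f(X_i)\}^2$.

Let $\psi_j$ be a vector of $q$ B-splines of fixed order $m\ge2$. Put $\phi_j=\theta_j^T\psi_j$ and $f(x)=\mu+\sum_jx_j\phi_j(x_j)$. Write $\mathbf C_j\theta_j$ for the B-spline coefficients of $\phi_j'$. The estimator of Liu et al. (2021) minimizes

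$$
\frac12L_n(f)+\sum_{j=1}^dP(|\mathbf C_j\theta_j|;\lambda_1)+\sum_{j=1}^dP(|\theta_j|;\lambda_2),\tag{1}
$$

where $|\cdot|$ is the Euclidean norm. The free intercept is equivalent to their weighted centring. We take $P$ to be SCAD or MCP with a fixed shape parameter $\gamma$, and allow any choice of global minimizer.

The nonlinear set of a fit is $N=\{j:\mathbf C_j\theta_j\ne0\}$. We denote by $\mathcal F_N$ the linear space of all $f$ of the above form whose components outside $N$ are linear.

## 3 Tuning parameter selection

Up to a factor $1/2$, the criterion of Liu et al. (2021) is

$$
\mathrm{GCV}=\frac{L_n(f)}{(1-D/n)^2},\qquad D=(q-2)|N|+\#\{j:\theta_j\ne0\}.
$$

We read the zero-norms in their formula as indicators of nonzero groups, so that $D$ does not exceed the number of coefficients. Our corrected criterion is

$$
\mathrm{GCV}^*=\frac1{1-D/n}\sum_{i=1}^n\frac{w_i}{1-Dw_i}\{Y_i-f(X_i)\}^2,
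$$

with the value $+\infty$ if $D\max_iw_i\ge1$. It requires no refitting, and it equals GCV when every $w_i=1/n$.

Each criterion is minimized over the solutions of (1), for $(\lambda_1,\lambda_2)\in[0,\infty)^2$, to within $1/n$ of its infimum. The selected fits are $\hat f$ and $\hat f^*$, with nonlinear sets $\hat M_1$ and $\hat M_1^*$.

## 4 Asymptotic properties

Let $G(t)=P(C\ge t)$, let $\tau$ be the upper end of the support of $T$, and put $\pi=P(\delta=1)=EG(T)$. Inside expectations, $G$ means $G(T)$. For functions, $\|\cdot\|$ is the $L^2(P)$ norm. We use the following conditions.

**(C1)** The set $S$ and the law of $(X_S,T,C)$ are fixed. The variable $T$ is bounded, $E(\varepsilon\mid X)=0$ and $\sigma^2=E\varepsilon^2>0$. The variable $C$ is independent of $(X,T)$. Both $T$ and $C$ have continuous distributions, and $G(\tau)>0$.

**(C2)** The marginal densities of the covariates are uniformly bounded away from zero and infinity. The knots of $\psi_j$ divide $[-1,1]$ into intervals of equal probability under $X_j$. The $\phi_{0j}$ have Hölder smoothness $p\le m$, and $q\asymp n^\nu$ with $1/(2p+1)\le\nu<1/2$.

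**(C3)** The dimension $d$ and the law of $(X,T)$ are fixed. The density of $X$ is bounded away from zero and infinity on the cube.

**(C4)** We have $dq/n\to\alpha\in(0,\pi)$. The density of $X_S$ is bounded away from zero and infinity on its cube. The $X_j$, $j\notin S$, are mutually independent and independent of $(X_S,T)$.

Conditions (C3) and (C4) are alternatives. Condition (C1) permits heteroscedastic errors, and (C2) includes the rate-optimal number of knots. The restriction $\alpha<\pi$ says that the largest model has fewer parameters than there are uncensored observations.

Define the design effect

$$
\kappa=\sigma^{-2}E\{\varepsilon^2/G(T)\}\ge1.
$$

**Theorem 1** *Suppose (C1)–(C3) hold.*

*(i) If $\kappa<2$, then $P(\hat M_1=M_1)\to1$.*

*(ii) If $\kappa>2$, then $P(\hat M_1=\{1,\dots,d\})\to1$.*

We next turn to (C4). Let $\mathcal H$ be the closed space of square integrable additive functions of $X_S$, including constants. For $0\le a<\pi$, define $c(a)\ge0$ and $R(a)$ by

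$$
E\frac{c(a)G}{G+c(a)}=a,\qquad
R(a)=\min_{h\in\mathcal H}E\Big[\frac{G}{G+c(a)}\{T-h(X_S)\}^2\Big].\tag{2}
$$

Let $h_a$ be the minimizer, so that $h_0=g_0$ and $R(0)=\sigma^2$. For a fit $f$, its active part $f_S\in\mathcal H$ is obtained by replacing each inactive component by its population mean.

**Theorem 2** *Suppose (C1), (C2) and (C4) hold. Let $N_n\supseteq S$ be nonrandom, with $q|N_n|/n\to a$.*

*(i) The minimizer $f$ of $L_n$ over $\mathcal F_{N_n}$ satisfies $L_n(f)\to R(a)$ and $\|f_S-h_a\|\to0$ in probability.*

*(ii) Suppose also that $a<G(\tau)$, and replace $w_i$ by $w_i/(1-D_nw_i)$, where $D_n/n\to a$. Then the minimum tends to $\sigma^2$, and the minimizer satisfies $\|f_S-g_0\|\to0$, in probability.*

Thus an uncensored subject effectively receives weight $1/(G+c)$ in place of $1/G$. As $a$ runs from $0$ to $\pi$, the shift $c$ runs from $0$ to $\infty$, and the fit moves from the censoring-corrected regression to the complete-case regression.

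For $a>0$ we have $h_a\ne g_0$ unless $G(T)$ is almost surely a function of $X_S$. Indeed, $h_a=g_0$ requires $E\{\varepsilon G/(G+c)\}=0$. The conditional covariance of $T$ with a nonincreasing function of $T$ is negative unless that function is conditionally constant.

The next theorem locates the value of $a$ chosen by GCV. Put

$$
\Gamma(a)=R(a)/(1-a)^2,\qquad \hat a=q|\hat M_1|/n.
$$

**Theorem 3** *Suppose (C1), (C2) and (C4) hold. Then, in probability,*

$$
\mathrm{GCV}(\hat f)\to\min_{[0,\alpha]}\Gamma,\qquad
\operatorname{dist}\Big(\hat a,\operatorname*{argmin}_{[0,\alpha]}\Gamma\Big)\to0,\qquad
\|\hat f_S-h_{\hat a}\|\to0.
$$

In particular, if the minimizer $a^*$ is unique, the fraction of covariates declared nonlinear tends to $a^*/\alpha$.

**Corollary 1** *Assume the conditions of Theorem 3.*

*(i) If $\Gamma>\sigma^2$ on $(0,\alpha]$, then $|\hat M_1|/d\to0$ and $\|\hat f_S-g_0\|\to0$ in probability. This case occurs if $\alpha<2-1/G(\tau)$, and also if $\kappa<2$ and $\alpha$ is small enough.*

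*(ii) If $\Gamma(a)<\sigma^2$ for some $a\le\alpha$, then $|\hat M_1|/d$ exceeds a positive constant with probability tending to one. This case occurs for every $\alpha$ if $\kappa>2$, and for all $\alpha$ close enough to $\pi$ whenever $\pi<1$.*

Without censoring, part (i) covers every $\alpha<1$. The failures are therefore caused by censoring. The corrected criterion avoids them in both regimes.

**Theorem 4** *Suppose (C1) and (C2) hold.*

*(i) Under (C3), $P(\hat M_1^*=M_1)\to1$, whatever the value of $\kappa$.*

*(ii) Under (C4), $|\hat M_1^*|/d\to0$ and $\|\hat f^*_S-g_0\|\to0$ in probability. In particular, $P(M_1\subseteq\hat M_1^*)\to1$.*

## 5 Examples

The examples are exact calculations from the theorems.

**Example 1** Let $T=\varepsilon\sim U[-1,1]$ be independent of $X$, and let $C\sim U[0,L]$ with $L>1$. The censoring rate is $1/(4L)$ and

$$
\kappa=\frac12+\frac{3L}2\Big(L^2\log\frac L{L-1}-L-\frac12\Big).
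$$

For $L=1.25$ the censoring rate is 20% and $\kappa\approx1.93$. For $L=1.2$ it is 20.8% and $\kappa\approx2.08$. With $d$ fixed, GCV asymptotically declares no covariate nonlinear in the first case and every covariate nonlinear in the second.

**Example 2** Suppose that all losses to follow-up occur before the earliest possible failure, so that $G(T)\equiv\pi$. Then $\kappa=1/\pi$ and

$$
\Gamma(a)=\sigma^2\frac{1-a/\pi}{(1-a)^2}.
$$

This function has no interior local minimum. Under (C4), the fraction declared nonlinear therefore tends to zero if $\kappa+\alpha<2$, and to one if $\kappa+\alpha>2$.

**Example 3** Let $T=X_1+\varepsilon$, with $\varepsilon\sim U[-1,1]$ independent of $X$, and let $C\sim U[1,3]$. For $a>0$, the covariance argument after Theorem 2 gives $h_a(x)=x$ for $x\le0$ and $h_a(x)<x$ for $x>0$. Hence, for $\alpha$ close to $\pi$, the tuned estimate of this linear effect has a bend that does not vanish as $n\to\infty$.

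## 6 Concluding remarks

Kaplan–Meier weights change the amount by which a spurious spline component lowers the loss. When such components are numerous, they also change the regression function being estimated. We have quantified both effects and given a correction.

The results have several limitations. They concern global minimizers of (1) and tuning over the whole quadrant, and an algorithm started locally on a restricted grid may behave differently. The knots are population quantiles. Under (C4) the inactive covariates are independent, and we control the fraction of false nonlinear components without proving exact recovery. We do not treat $\kappa=2$ in Theorem 1, the range $\alpha\ge\pi$, or the separation of null from linear effects. Finally, the simulations of Liu et al. (2021) have unbounded errors and lie outside (C1), so our theorems do not predict their reported error rates.

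## Appendix: Proofs

The letter $K$ denotes positive constants that do not depend on $n$. Put $W_i=\delta_i/G(Y_i)$ and $\hat W_i=nw_i$. Note that $E(W\mid X,T)=1$, and that $Y_i$ may be replaced by $T_i$ in every weighted sum.

Let $\mathcal S_j$ be the span of $1$ and the functions $x\psi_{jk}(x)$. Choose an orthonormal basis $b_j=(b_{j1},\dots,b_{jq})^T$ of its centred elements, with $b_{j1}$ linear. These are piecewise polynomials on intervals of length comparable to $1/q$, so

$$
\sup_x|b_j(x)|^2\le Kq.\tag{3}
$$

The projections $\Pi_j$ onto $\mathcal S_j$ converge strongly to the identity, because the functions $x\phi(x)$ with $\phi$ continuous are dense in $L^2$. A fit with nonlinear set $N$ has $D=q|N|+O(d)$.

We repeatedly use the following fact. Suppose that $\sup y^2\le Kq\|y\|^2$ on a linear space $\mathcal Y_n$ of functions of $(X,T)$, and that $\omega$ is a bounded function of $(T,\delta)$. Then

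$$
\sup_{y\in\mathcal Y_n,\ \|y\|=1}\Big|\frac1n\sum_i\omega_iy_i^2-E\omega y^2\Big|=o_p(1).\tag{4}
$$

Indeed, in an orthonormal basis the expected squared Frobenius error of the Gram matrix is at most $Kq^2/n$.

**Lemma 1** *Under (C1), $\max_i|\hat W_i-W_i|=o_p(1)$ and $\sum_i(\hat W_i-W_i)^2=O_p(\log n)$.*

*Proof* Let $A(t)$ be the number at risk, $\Lambda=-\log G$, and $\hat\Lambda$ the Nelson–Aalen estimator of $\Lambda$. The process $M(t)=\hat\Lambda(t)-\Lambda(t\wedge Y_{(n)})$ is a martingale with predictable variation $\int I(A>0)A^{-1}d\Lambda$ (Fleming and Harrington 1991). We have

$$
\hat W_{(i)}=\delta_{(i)}\prod_{l<i}\{1+1/(n-l)\}^{1-\delta_{(l)}}.
$$

Thus, when $\delta_{(i)}=1$,

$$
\log\frac{\hat W_{(i)}}{W_{(i)}}=M(Y_{(i)})+e_i,\qquad
0\le e_i\le\sum_{l<i}\frac{1-\delta_{(l)}}{(n-l)(n-l+1)}\le\frac1{n-i+1}.
$$

By dominated convergence, $v_n=E\int_{-\infty}^\tau I(A>0)A^{-1}d\Lambda\to0$. Doob's inequality gives $E\sup M^2\le4v_n$, and compensating the displayed sum gives $E\max_ie_i\le2v_n$. This proves the first assertion. Optional stopping gives $EM(Y_{(i)})^2\le\Lambda(\tau)/(n-i+1)$. Summing over $i$ and using the first assertion proves the second. □

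Let $\bar P=\sup_tP(t;\lambda_1)$, which is a fixed multiple of $\lambda_1^2$. Both penalties equal $\bar P$ for $t\ge\gamma\lambda_1$, and are at least $\lambda_1t/2$ for $t\le\gamma\lambda_1$. The next lemma shows that the derivative penalty acts almost as a count of nonlinear components. Write $\mathrm{RSS}(N)=\min_{\mathcal F_N}L_n$.

**Lemma 2** *Suppose that $\sum_iw_i\{\sum_j\beta_j^Tb_j(X_{ij})\}^2\le K_0|\beta|^2$ for all $\beta$. Let $f$ minimize (1) with $\lambda_1>0$ and $\lambda_2=0$, and let $N$ be its nonlinear set. For large $q$ there is an integer $0\le k\le Kd/q$ such that*

$$
L_n(f)+2\bar P(|N|-k)\le\min_{N'}\{\mathrm{RSS}(N')+2\bar P|N'|\}.
$$

*Proof* Put $t_j=|\mathbf C_j\theta_j|$, and let $k$ count the indices with $0<t_j<\gamma\lambda_1$. The displayed inequality follows from optimality, so it remains to bound $k$.

Let $v_j=\sum_iw_i\{Y_i-f(X_i)\}b_j(X_{ij})$. Adding $K_0^{-1}\sum_jv_j^Tb_j$ to $f$ lowers $L_n$ by at least $K_0^{-1}\sum_j|v_j|^2$. The penalty never exceeds $d\bar P$, so $\sum_j|v_j|^2\le Kd\lambda_1^2$.

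B-splines are nonnegative, sum to one, and have integrals $O(1/q)$. Hence $\int(\phi_j')^2\le Kt_j^2/q$, and

$$
\sup_x|x\{\phi_j(x)-\phi_j(0)\}|\le Kt_j/\sqrt q.
$$

For one of the $k$ indices, replace $\phi_j$ by $\phi_j(0)$ and shift the intercept so that the change in $f$ is centred. Since $\sum_iw_i\le1$, optimality gives

$$
\lambda_1t_j/2\le K|v_j|t_j/\sqrt q+Kt_j^2/q.
$$

As $t_j<\gamma\lambda_1$, this implies $|v_j|^2\ge q\lambda_1^2/K$ for large $q$. Therefore $k\le Kd/q$. □

**Proof of Theorems 1 and 4(i).** Let $b=(1,b_1^T,\dots,b_d^T)^T$ and $\Sigma=Ebb^T=\mathbf I+\Omega$. The density of $X$ is comparable to the product of its marginals, so the eigenvalues of $\Sigma$ are bounded away from zero and infinity. For the same reason, the conditional expectation operators between distinct coordinates are Hilbert–Schmidt, and $\|\Omega\|_F\le K$. By (4) and Lemma 1, $\hat\Sigma=\sum_iw_ib(X_i)b(X_i)^T$ equals $\Sigma+o_p(1)$ in operator norm.

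*Step 1: the score.* Let $g_n\in\mathcal F_{M_1}$ be obtained by applying $\Pi_j$ to each component of $g_0$, and put $e=g_0-g_n$. Each component of $e$ has squared norm $O(q^{-2p})=O(q/n)$. For $j\ne l$, compactness and the strong convergence of $\Pi_l$ show that the operator $E(\cdot\mid X_j)(\mathrm{Id}-\Pi_l)$ on $L^2(X_l)$ tends to zero in norm. The $j$th component of $e$ is orthogonal to $\mathcal S_j$. Hence $|E(be)|^2=o(q/n)$.

Define

$$
\hat u=\sum_iw_i\{T_i-g_n(X_i)\}b(X_i),\qquad u=\frac1n\sum_iW_i\varepsilon_ib(X_i).
$$

The vector $n^{-1}\sum_iW_ie(X_i)b(X_i)$ has mean $E(be)$ and total variance at most $Kq\|e\|^2/n$. The rest of $\hat u-u$ has squared norm at most

$$
O_p(1)\,\frac1n\sum_i(\hat W_i-W_i)^2\{\varepsilon_i+e(X_i)\}^2=O_p(\log n/n)+o_p(q/n).
$$

Thus $|\hat u-u|^2=o_p(q/n)$.

*Step 2: the gain from one block.* For an interval $J$, the centred elements of $\mathcal S_j$ supported in $J$ form a space of dimension at least $qP(X_j\in J)-K$. Since $|b_j|^2$ does not depend on the choice of orthonormal basis,

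$$
E\{I(X_j\in J)|b_j|^2\}\ge qP(X_j\in J)-K.
$$

Apply this also to the complementary intervals, and use $E|b_j|^2=q$ and (3). It follows that $|b_j|^2/q\to1$ weakly in $L^2(P)$. Consequently the $j$th block of $u$ satisfies

$$
E(n|u_j|^2)=E(\varepsilon^2|b_j|^2/G)=q\{\kappa\sigma^2+o(1)\}.
$$

With $U=W\varepsilon b_j$, the variance of $n|u_j|^2$ is at most $E|U|^4/n+2\|EUU^T\|_F^2=O(q)$. Hence $n|u_j|^2/q\to\kappa\sigma^2$ in probability.

*Step 3: residual sums of squares.* We have

$$
L_n(g_n+\beta^Tb)=L_n(g_n)-2\beta^T\hat u+\beta^T\hat\Sigma\beta,\qquad L_n(g_n)=\sigma^2+o_p(1).\tag{5}
$$

If $N\not\supseteq M_1$, then $|\beta|$ is bounded away from zero on $\mathcal F_N$. In that case $\mathrm{RSS}(N)\ge\sigma^2+1/K$ with probability tending to one.

If $N\supseteq M_1$, let $I$ index the coordinates of $b$ that span $\mathcal F_N$. Then $\mathrm{RSS}(N)=L_n(g_n)-\hat u_I^T\hat\Sigma_{II}^{-1}\hat u_I$. Moreover, $E|\Omega_{II}u_I|^2\le K/n$, and the intercept and linear coordinates of $u$ are $O_p(n^{-1/2})$. Steps 1 and 2 therefore give

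$$
\mathrm{RSS}(N)=L_n(g_n)-\kappa\sigma^2q|N|/n+o_p(q/n).\tag{6}
$$

*Step 4: tuning.* With probability tending to one, the path of solutions contains the least squares fits for $N=\{1,\dots,d\}$ and $N=M_1$, with exactly these nonlinear sets. For the first, take $\lambda_1=\lambda_2=0$ and use Step 3. For the second, apply Lemma 2 with $\bar P=\kappa\sigma^2q/n$. Here $k=0$ because $d$ is fixed, and $M_1$ uniquely attains the minimum in that lemma.

By Step 3, a fit with $N\not\supseteq M_1$ cannot be selected. By (6), every other fit satisfies

$$
\mathrm{GCV}\ge L_n(g_n)+(2-\kappa)\sigma^2q|N|/n+o_p(q/n),
$$

with equality for least squares fits. This proves Theorem 1.

For $\mathrm{GCV}^*$, comparison with the least squares fit for $M_1$ gives $L_n(\hat f^*)\le\sigma^2+o_p(1)$. By (5), both fits have $|\beta|=o_p(1)$. Both therefore have $N\supseteq M_1$ and

$$
n\sum_iw_i^2\{Y_i-f(X_i)\}^2=\kappa\sigma^2+o_p(1).
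$$

Expanding the two denominators in $\mathrm{GCV}^*$, we obtain for these fits

$$
\mathrm{GCV}^*=L_n(f)+(1+\kappa)\sigma^2q|N|/n+o_p(q/n)\ge L_n(g_n)+\sigma^2q|N|/n+o_p(q/n).
$$

Equality holds for the least squares fit for $M_1$, which proves Theorem 4(i). □

From now on we assume (C1), (C2) and (C4). Then $d\asymp n/q$ and $q=o(d)$. Let $\mathcal H_n=\operatorname{span}(1,b_j:j\in S)$ and $z_i=(b_j(X_{ij}))_{j\notin S}$. The $z_i$ are centred, have identity covariance, and consist of independent blocks. They are independent of $\mathcal D=\{(X_{iS},T_i,C_i)\}_{i\le n}$. Every fit has the form $f_S+\beta^Tz$ with $f_S\in\mathcal H_n$.

**Lemma 3** *With probability tending to one, for all $h\in\mathcal H_n$ and all $\beta$,*

$$
K^{-1}(\|h\|^2+|\beta|^2)\le\frac1n\sum_i\delta_i\{h(X_i)+\beta^Tz_i\}^2\le K(\|h\|^2+|\beta|^2).
$$

*Proof* We use the spectrum universality theorem of Brailovskaya and van Handel (2024). Let $A$ be a symmetric $\ell\times\ell$ matrix such that $A-EA$ is a sum of independent centred symmetric matrices of norm at most $r$. Put

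$$
v^2=\|E(A-EA)^2\|,\qquad v_*^2=\sup_{|x|=|y|=1}E|\langle x,(A-EA)y\rangle|^2.
$$

Let $A'$ be Gaussian with the same mean and covariance. With probability at least $1-\ell e^{-t}$, the Hausdorff distance between the spectra of $A$ and $A'$ is at most $K(v_*t^{1/2}+r^{1/3}v^{2/3}t^{2/3}+rt)$.

Condition on $\mathcal D$, and let $Z$ have rows $z_i^T/\sqrt n$ for the uncensored observations. Let $O$ be either the identity or a matrix whose orthonormal rows span the orthogonal complement of $\{(h(X_i))_{\delta_i=1}:h\in\mathcal H_n\}$. Then $OZ$ has $\pi n+o_p(n)$ rows and $\alpha n+o(n)$ columns. Take

$$
A=\begin{pmatrix}\mathbf I&OZ\\(OZ)^T&-\mathbf I\end{pmatrix}.
$$

Its negative eigenvalues are $-\sqrt{1+s^2}$, where $s$ runs over the singular values of $OZ$. Its other eigenvalues are at least one.

Using one summand for each observation and block gives $r\le K\sqrt{q/n}$, $v\le1$ and $v_*\le2/\sqrt n$. In the Gaussian model, $OZ$ has independent $N(0,1/n)$ entries, and its extreme singular values tend to $\sqrt\pi\pm\sqrt\alpha$ (see Davidson and Szarek 2001). Taking $t=2\log n$ transfers these limits to $OZ$.

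For $\beta=0$, the lemma follows from (4). In general, the square root of the middle expression is thus at least $|\beta|/K$, at least $\|h\|/K-K|\beta|$, and at most $K(\|h\|+|\beta|)$. These bounds give the result. □

To handle all $2^d$ structures, we need a lower-tail bound that decays faster than every exponential in $d$.

**Lemma 4** *Fix $\eta>0$ and $K_1$. Let $V_i\in[0,K_1]$ and $y_i$ be nonrandom, with $\sum_iy_i^2\le K_1n$ and $\max_iy_i^2\le K_1q$. Restrict $z_i$ to a set $I$ of coordinates, and put*

$$
\Phi=\min_\beta\Big\{\frac1n\sum_iV_i(y_i-\beta^Tz_i)^2+\eta|\beta|^2\Big\}.
$$

*There is a number $c\ge0$, not depending on $y$, such that*

$$
\eta c+\frac1n\sum_i\frac{cV_i}{1+cV_i}=\frac{|I|}n+o(1),\qquad
E\Phi=\frac1n\sum_i\frac{V_iy_i^2}{1+cV_i}+o(1).\tag{7}
$$

*Moreover, $\operatorname{Var}\Phi\to0$, and $d^{-1}\log P(\Phi\le E\Phi-t)\to-\infty$ for each $t>0$. All limits are uniform in $V$, $y$ and $I$.*

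*Proof* Constants may depend on $\eta$ and $K_1$. Independence of the blocks and (3) give, for a fixed symmetric matrix $A$ and a fixed vector $\beta$,

$$
\operatorname{Var}(z^TAz)\le Kdq^2\|A\|^2,\qquad
E(\beta^Tz)^4\le3|\beta|^4+Kq|\beta|^2\max_j|\beta_j|^2.\tag{8}
$$

For the first bound, the diagonal blocks contribute independent terms of size at most $Kq\|A\|$. The remaining terms have variance at most $2\|A\|_F^2$.

*Step 1: the mean.* Let $\hat\beta$ be the minimizer and $Q=(n^{-1}\sum_iV_iz_iz_i^T+\eta\mathbf I)^{-1}$. Denote by $\beta^{(i)}$, $Q_i$ and $\Phi_i$ the corresponding quantities with term $i$ omitted. Then $|\beta^{(i)}|\le K$ and $\|Q_i\|\le1/\eta$. With $s_i=z_i^TQ_iz_i/n$, the Sherman–Morrison formula gives

$$
y_i-z_i^T\hat\beta=\frac{y_i-z_i^T\beta^{(i)}}{1+V_is_i},\qquad
\Delta_i:=n(\Phi-\Phi_i)=\frac{V_i(y_i-z_i^T\beta^{(i)})^2}{1+V_is_i}.
$$

Put $c=E\operatorname{tr}Q/n$. Since $|\operatorname{tr}Q-\operatorname{tr}Q_i|\le1/\eta$, the Efron–Stein inequality and (8) yield $E(s_i-c)^2\le K/d$. Now (7) follows from $E(z_i^T\beta^{(i)})=0$ and the identities

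$$
|I|-\eta\operatorname{tr}Q=\sum_i\frac{V_is_i}{1+V_is_i},\qquad
\Phi=\frac1n\sum_iV_iy_i(y_i-z_i^T\hat\beta).
$$

*Step 2: no block has a large coefficient.* We use the Bennett-type inequality of Freedman (1975). If martingale differences are bounded above by $B$, then the probability that their sum is at least $x$, while their conditional variances sum to at most $v$, is at most

$$
\exp\Big\{-\frac x{2B}\log\Big(1+\frac{xB}v\Big)\Big\}.\tag{9}
$$

Let $m_i=\max_j|\beta^{(i)}_j|$. We claim that for every $\xi>0$ there is $k_\xi>0$ such that, for large $n$,

$$
P(m_i>\xi)\le\exp(-k_\xi d\log q).\tag{10}
$$

Eliminate all blocks other than $j$ from the normal equations. The Schur complement is at least $\eta\mathbf I$, so

$$
|\beta_j^{(i)}|\le\frac1{\eta n}\Big|\sum_{l\ne i}r_lb_j(X_{lj})\Big|.
$$

Here $r_l$ is $V_l$ times the residual of the ridge fit without observation $i$ and block $j$. The vector $r$ is independent of block $j$, and $|r|^2\le Kn$.

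Condition on $r$. By (3), the terms with $|r_l|>H\sqrt q$ contribute at most $Kn/H$ to the sum. This is below $\eta\xi n/2$ for a large constant $H$. Project the remaining terms on a fixed unit vector. They are independent, centred, bounded by $KHq$, and have total variance at most $Kn$. By (9), their sum exceeds $\eta\xi n/4$ with probability at most $\exp\{-k'_\xi(n/q)\log q\}$. Since $q=o(d)$, a union bound over a $1/2$-net of size $5^q$ and over the blocks proves (10).

*Step 3: the lower tail.* Let $E_i$ denote expectation given $z_1,\dots,z_i$. Then

$$
n(\Phi-E\Phi)=\sum_i(E_i-E_{i-1})\Delta_i.
$$

Since $\Delta_i\ge0$ and $E_{i-1}\Delta_i\le Kq$, each difference is at least $-Kq$.

Subtracting $V_iy_i^2/(1+V_i\operatorname{tr}Q_i/n)$ from $\Delta_i$ leaves the $i$th difference unchanged, because this quantity does not involve $z_i$. By (8), the conditional variances therefore sum to at most

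$$
K\sum_i\big(y_i^4/d+y_i^2+1+qE_{i-1}m_i^2\big)\le nq\big\{o(1)+K\max_iE_{i-1}m_i^2\big\}.
$$

In particular, $\operatorname{Var}\Phi\le Kq/n$.

By (10), the bound $m_i\le K$ and Markov's inequality, $\max_iE_{i-1}m_i^2\le2\xi^2$ outside an event of probability at most $Kn\xi^{-2}e^{-k_\xi d\log q}$. Applying (9) to the negatives of the differences gives

$$
P(\Phi\le E\Phi-t)\le Kn\xi^{-2}e^{-k_\xi d\log q}+\exp\Big\{-\frac{td}K\log\Big(1+\frac t{K\xi^2}\Big)\Big\}.
$$

The constant $K$ does not depend on $\xi$, and $\xi$ is arbitrary. This proves the last assertion. □

For $0\le\rho<G(\tau)$, put $V=\delta/\{G(T)-\rho\}$ and

$$
\Psi_\rho(c)=E\frac{cV}{1+cV}=E\frac{cG}{G-\rho+c}.
$$

This function increases smoothly from $0$ to $\pi$, with positive derivative. Denote its inverse by $c_\rho$, and define

$$
J_\rho(h,a)=E\Big[\frac{G}{G-\rho+c_\rho(a)}(T-h)^2\Big].
$$

**Lemma 5** *Fix $\rho\in[0,G(\tau))$.*

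*(i) Uniformly over all $N$ and all $f\in\mathcal F_N$,*

$$
\frac1n\sum_iV_i\{T_i-f(X_i)\}^2\ge\{1-o_p(1)\}J_\rho(f_S,q|N|/n).
$$

*(ii) For nonrandom $N_n\supseteq S$ with $q|N_n|/n\to a$, the minimum of the left side over $\mathcal F_{N_n}$ converges in probability to $\min_{h\in\mathcal H}J_\rho(h,a)$.*

*Proof* The space $\mathcal Y_n=\operatorname{span}(T,\mathcal H_n)$ has dimension $O(q)$. Since $T$ is bounded and has distance $\sigma$ from $\mathcal H$, we have $\sup y^2\le Kq\|y\|^2$ on this space. Thus (4) applies. It holds uniformly for $\omega=V/(1+cV)$ with $c$ in a bounded interval, because $\omega$ is Lipschitz in $c$.

Condition on $\mathcal D$ and fix $\eta$. Let $I(N)$ be the coordinates of $z$ used in $\mathcal F_N$, so that $|I(N)|=q|N|+o(n)$. Write $\Phi(y,N)$ for the corresponding minimum in Lemma 4. Since $\alpha<\pi$, the first equation in (7) bounds $c$ by a constant independent of $\eta$, and then gives

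$$
c=c_\rho(q|N|/n)+O(\eta)+o_p(1).
$$

For fixed $\xi>0$, the unit sphere of $\mathcal Y_n$ has a $\xi$-net of size $e^{O(q)}=e^{o(d)}$. Lemma 4 permits a union bound over this net and over all $2^d$ sets $N$. With probability tending to one, $\sqrt{\Phi(y,N)}$ is a seminorm in $y$ bounded by $K\|y\|$. Letting $\xi\downarrow0$, we obtain, uniformly in $y\in\mathcal Y_n$ and $N$,

$$
\Phi(y,N)\ge E\frac{Gy^2}{G-\rho+c_\rho(q|N|/n)}-\{K\eta+o_p(1)\}\|y\|^2.
$$

By Lemma 3, the minimizer without the ridge term has $|\beta|^2\le K\|y\|^2$. The minimum without that term therefore lies between $\Phi-K\eta\|y\|^2$ and $\Phi$. These constants do not depend on $\eta$. Taking $y=T-f_S$, noting that $J_\rho(f_S,q|N|/n)\asymp\|y\|^2$, and letting $\eta\downarrow0$ proves (i).

For the upper bound in (ii), take nonrandom $h_n\in\mathcal H_n$ converging to the minimizer of $J_\rho(\cdot,a)$. Apply the mean and variance assertions of Lemma 4 to $y=T-h_n$, and let $\eta\downarrow0$. The lower bound follows from (i). □

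**Proof of Theorem 2.** By Lemma 1, $\hat W_i=\{1+o_p(1)\}W_i$ uniformly in $i$. Hence Lemma 5 with $\rho=0$ applies to $L_n$. Orthogonality in (2) gives

$$
J_0(h,a)\ge R(a)+\|h-h_a\|^2/K,\tag{11}
$$

uniformly for $a$ in compact subsets of $[0,\pi)$. Together with both parts of Lemma 5, this proves (i).

In (ii), $nw_i/(1-D_nw_i)=\{1+o_p(1)\}\delta_i/\{G(T_i)-a\}$ uniformly in $i$. Apply Lemma 5 with $\rho=a$. Since $\Psi_a(a)=a$, we have $c_a(a)=a$, and so $J_a(h,a)=\sigma^2+\|h-g_0\|^2$. □

**Proof of Theorem 3.** By Lemma 5 and (11), every fit satisfies

$$
\mathrm{GCV}\ge\{1-o_p(1)\}\{\Gamma(a)+\|f_S-h_a\|^2/K\},\qquad a=q|N|/n,\tag{12}
$$

uniformly. Here $a\le\alpha+o(1)$ and $\Gamma$ is continuous. It therefore suffices to find a point of the path whose GCV tends to $\Gamma^*=\min_{[0,\alpha]}\Gamma>0$.

Let $a^*$ be a minimizer, and put $\zeta=2\Gamma^*(1-a^*)$. For $a\in[0,\alpha]$,

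$$
R(a)+\zeta a\ge\Gamma^*(1-a)^2+\zeta a=R(a^*)+\zeta a^*+\Gamma^*(a-a^*)^2.\tag{13}
$$

Choose $\lambda_2=0$ and $2\bar P=\zeta q/n$. Let $f$ be the resulting fit and $a_n=q|N|/n$. The hypothesis of Lemma 2 holds by Lemmas 1 and 3, and $kq/n\to0$. Comparison with a nonrandom structure as in Theorem 2(i) gives

$$
L_n(f)+\zeta a_n\le R(a^*)+\zeta a^*+o_p(1).
$$

Lemma 5 gives $L_n(f)\ge R(a_n)-o_p(1)$. By (13), $a_n\to a^*$ and $L_n(f)\to R(a^*)$ in probability. Thus $\mathrm{GCV}(f)\to\Gamma^*$, and (12) yields all three assertions. □

**Proof of Corollary 1.** The two conclusions follow from Theorem 3, so we check the sufficient conditions. Write $c=c(a)$ and $\omega=G/(G+c)$. Since $\omega\ge G(\tau)/\{G(\tau)+c\}$ and $a=cE\omega$,

$$
R(a)\ge\frac{\sigma^2G(\tau)}{G(\tau)+c}\ge\sigma^2\Big\{1-\frac a{G(\tau)}\Big\}.\tag{14}
$$

Hence $\Gamma(a)>\sigma^2$ for $0<a<2-1/G(\tau)$.

As $a\downarrow0$, we have $c=a+O(a^2)$ and $\omega=1-a/G+O(a^2)$. For $h\in\mathcal H$,

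$$
E\omega(\varepsilon-h)^2=E\omega\varepsilon^2-2E\{(\omega-1)\varepsilon h\}+E\omega h^2.
$$

Minimizing gives $R(a)=\sigma^2(1-\kappa a)+O(a^2)$, so $\Gamma'(0)=(2-\kappa)\sigma^2$. Finally, $R(a)\le\sigma^2/(1+c)\to0$ as $a\uparrow\pi$. If $\pi<1$, then $\Gamma(a)\to0$ as well. □

**Proof of Theorem 4(ii).** Repeat the construction in the proof of Theorem 3 with $a^*=0$ and $\zeta>\sigma^2/G(\tau)$, using (14) in place of (13). The resulting fit has $D/n\to0$ and $L_n\to\sigma^2$ in probability. Hence

$$
\mathrm{GCV}^*(\hat f^*)\le\sigma^2+o_p(1).\tag{15}
$$

By Lemma 1, $\max_i\hat W_i\to1/G(\tau)$ in probability. Every fit with finite $\mathrm{GCV}^*$ thus has $D/n\le\min\{\alpha,G(\tau)\}+o_p(1)$.

Fix a small $\xi>0$. Choose a finite grid in $[0,\min\{\alpha,G(\tau)\})$ such that, with probability tending to one, every such fit has a grid point $\rho$ with $\rho\le D/n\le\rho+\xi$. Its weights satisfy

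$$
\frac{\hat W_i}{1-Dw_i}\ge\{1-o_p(1)\}\frac{\delta_i}{G(T_i)-\rho}.
$$

We have $\Psi_\rho(\rho)=\rho$ and, for $\rho\le c\le\rho+1$,

$$
\Psi_\rho'(c)=E\frac{G(G-\rho)}{(G-\rho+c)^2}\ge\frac{G(\tau)(\pi-\alpha)}4.
$$

Thus $a=q|N|/n$ satisfies $c_\rho(a)\le\rho+K\xi$ for large $n$, with $K$ independent of $\rho$ and $\xi$. Lemma 5, applied at each grid point, gives uniformly

$$
\mathrm{GCV}^*(f)\ge\{1-K\xi-o_p(1)\}\frac{\sigma^2+\|f_S-g_0\|^2}{1-a}.
$$

Combining this with (15) and letting $\xi\downarrow0$ proves the two limits. The last assertion follows because, for each $j\in M_1$, the function $g_0$ has positive distance from the members of $\mathcal H$ that are linear in $x_j$. □

## References

Bai Z, Choi KP, Fujikoshi Y, Hu J (2022) Asymptotics of AIC, BIC and $C_p$ model selection rules in high-dimensional regression. Bernoulli 28:2375–2403

Brailovskaya T, van Handel R (2024) Universality and sharp matrix concentration inequalities. Geom Funct Anal 34:1734–1838

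Coolen ACC, Barrett JE, Paga P, Perez-Vicente CJ (2017) Replica analysis of overfitting in regression models for time-to-event data. J Phys A 50:375001

Craven P, Wahba G (1979) Smoothing noisy data with spline functions. Numer Math 31:377–403

Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. In: Handbook of the geometry of Banach spaces, vol 1. North-Holland, Amsterdam, pp 317–366

El Karoui N, Bean D, Bickel PJ, Lim C, Yu B (2013) On robust regression with high-dimensional predictors. Proc Natl Acad Sci 110:14557–14562

Fleming TR, Harrington DP (1991) Counting processes and survival analysis. Wiley, New York

Freedman DA (1975) On tail probabilities for martingales. Ann Probab 3:100–118

Huang J, Wei F, Ma S (2012) Semiparametric regression pursuit. Stat Sin 22:1403–1426

Liu L, Wang H, Liu Y, Huang J (2021) Model pursuit and variable selection in the additive accelerated failure time model. Stat Pap 62:2627–2659

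Lumley T, Scott A (2015) AIC and BIC for modeling with complex survey data. J Surv Stat Methodol 3:1–18

Niu C, Liao Z, Ling Z, Mahoney MW (2025) Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. In: Proceedings of the 42nd International Conference on Machine Learning

Orbe J, Virto J (2021) Selecting the smoothing parameter and knots for an extension of penalized splines to censored data. J Stat Comput Simul 91:2953–2985

Patil P, Wei Y, Rinaldo A, Tibshirani RJ (2021) Uniform consistency of cross-validation estimators for high-dimensional ridge regression. In: Proceedings of the 24th International Conference on Artificial Intelligence and Statistics

Rossell D, Rubio FJ (2023) Additive Bayesian variable selection under censoring and misspecification. Stat Sci 38:13–29

Shao J (1997) An asymptotic theory for linear model selection. Stat Sin 7:221–264

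Silverstein JW, Bai ZD (1995) On the empirical distribution of eigenvalues of a class of large dimensional random matrices. J Multivar Anal 54:175–192

Stute W (1993) Consistent estimation under random censorship when covariables are present. J Multivar Anal 45:89–103

Stute W (1996) Distributional convergence under random censorship when covariables are present. Scand J Stat 23:461–471

Wang H, Li R, Tsai CL (2007) Tuning parameter selectors for the smoothly clipped absolute deviation method. Biometrika 94:553–568

Yanagihara H, Wakaki H, Fujikoshi Y (2015) A consistency property of the AIC for multivariate linear models when the dimension and the sample size are large. Electron J Stat 9:869–897

Zhang HH, Cheng G, Liu Y (2011) Linear or nonlinear? Automatic structure discovery for partially linear models. J Am Stat Assoc 106:1099–1112
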